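\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rs}{R^{\mathrm{sep}}}

\title{An Approximate Separation Principle for the Safety of Partially Observable
Linear Gaussian Systems with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that must keep a noisy system safe rarely knows the state, and is
usually given an estimate instead. When the objective is the probability of
remaining safe over a whole time horizon, this can be suboptimal: the posterior
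distribution is not a sufficient statistic, and the known exact solution uses an
infinite dimensional information state even for linear Gaussian systems. We
determine the order of the loss. For linear Gaussian systems with closed convex
safe sets and closed convex input sets, we prove that feedback of the current
Kalman estimate achieves the optimal failure probability up to a universal
constant factor. The factor does not depend on the horizon, the dimension, the
system matrices, the noise levels, or the sets, and its best value lies between
$2$ and $3000$. This is an existence result, and the feedback may be nonlinear
and time varying. For symmetric constraints on fully actuated outputs with
unconstrained inputs, the best factor is exactly $2$, and an explicit affine
controller achieves it. Neither convexity assumption can be removed: without
one of them, the worst case factor over a horizon $N$ is exactly $N+1$.
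\end{abstract}

\section{Introduction}

Stochastic reachability asks for the largest probability with which a controller
can keep a system inside a safe set over a finite horizon. When the state is
measured exactly, \citet{Abate} showed that the answer is given by dynamic
programming with a multiplicative cost, and that the controller needs only the
current state.

The partially observable problem was solved by \citet{Ding} and by
\citet{LO14}, the latter adapting the risk-sensitive theory of \citet{James}. In
both solutions the controller tracks the distribution of the current state
\emph{jointly with the event that no violation has yet occurred}. This
information state is truncated to the safe set at every step, so it is not
Gaussian even when the system is linear and Gaussian. \citet{LO14} close by
proposing a comparison with controllers that separate estimation from control,
or that use the ordinary posterior although it is insufficient.

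Subsequent work has taken two directions. The first approximates the information
state itself, with error bounds, as in \citet{LO17}. The second commits in
advance to a Kalman filter and accounts for its error in the constraints; see
\citet{LA15}, \citet{Ridderhof}, \citet{Badings}, and \citet{Zhao}. These
methods certify the controller they produce, but do not bound the ratio of its
failure probability to the optimal one.

Two recent papers are closer to our question. \citet{Bozkurt} bound the
suboptimality of certainty equivalent policies for additive costs with a modulus
of continuity. Their bound is additive, and accumulates the estimation error
over the horizon. \citet{Kumagai} show that feedback of the current Kalman
estimate is as good as feedback of its history in chance-constrained covariance
steering. That comparison is among affine policies. To our knowledge, no
horizon-independent bound was known on the factor by which separation increases
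the probability of a violation, relative to arbitrary output feedback. A
relative bound is what safety verification needs, because the probabilities of
interest are very small.

Our goal is to provide such a bound for linear Gaussian systems. Let $R^*$ be
the infimum of the failure probability over all output feedback policies, and
$\Rs$ the infimum over policies that use only the time and the current Kalman
estimate. Our contributions are the following.
\begin{enumerate}
\item If the safe sets and input sets are closed and convex, then
$\Rs\le 3000\,R^*$ (Theorem~\ref{main}). No stability, observability, symmetry,
or small noise assumption is made, and the sets are not relaxed.
\item Under the same assumptions, the bound becomes $3\log\frac1{1-R^*}$, or
about $3R^*$ for small $R^*$, if the separated policy is allowed a margin of one
standard deviation of the estimation error (Theorem~\ref{margin}).
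\item For general Borel sets the worst case of $\Rs/R^*$ over a horizon $N$ is
exactly $N+1$. This is already so for a convex safe set and a finite input set
(Theorem~\ref{general}).
\item For symmetric convex constraints on fully actuated outputs with
unconstrained inputs, the worst case is exactly $2$, and minimum variance control
achieves this factor (Theorem~\ref{two}).
\end{enumerate}

The usual way to remove memory from a policy is to preserve its distribution at
each time, as in \citet[Ch.~8]{BS} or the Markovian projection of
\citet{Gyongy}. That is not enough here. A good policy arranges for its
violations at different times to fall on the same outcomes, and forgetting the
past can spread them over different ones. We instead condition a good policy on
success, represent the conditioning by the drift of \citet{Follmer}, and average
the inputs and the drift together. The use of drifts to prove convexity
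inequalities is due to \citet{Borell} and \citet{Lehec}. The new steps are to
show that the averaging error is a martingale in \emph{reverse} time, and that
the conditioned trajectory has enough slack to absorb it at all times at once.

Section~\ref{sys} describes the systems. Section~\ref{rcp} states the problem,
constructs the separated policy, and gives the main results.
Section~\ref{cases} treats two classes of examples and discusses computation,
and Section~\ref{conc} concludes. Proofs are collected in the Appendix.

\section{Discrete Time Linear Gaussian Systems}\label{sys}

\begin{defn}\label{lgs}(Constrained Linear Gaussian System). For
$k=0,\dots,N$, the state $x_k\in\R^n$, input $u_k\in\U_k$, and observation
$y_k$ satisfy
\begin{equation}\label{dyn}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k,
\end{equation}
where
\begin{enumerate}
\item $x_0$ and all $w_k,v_k$ are independent Gaussian vectors, possibly
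degenerate, and $w_k,v_k$ have mean zero;
\item the input sets $\U_k\subseteq\R^m$ are nonempty Borel sets;
\item the safe sets $K_k\subseteq\R^n\times\R^m$ are nonempty Borel sets.
\end{enumerate}
The system is \emph{convex} if every $\U_k$ and every $K_k$ is closed and convex.
\end{defn}

Constraints on the state alone, and target sets at the final time, are special
cases. Known offsets can be included through a constant state coordinate. A
\emph{policy} $\pi$ is a sequence of Borel maps
$u_k=\mu_k(y_0,\dots,y_k)\in\U_k$.

\subsection{Innovations Form}

Let $\hat x_k$ be the Kalman estimate of $x_k$ given $y_0,\dots,y_k$, let
$e_k=x_k-\hat x_k$, and let $\Sigma_k$ be the covariance of $e_k$. The posterior
of $x_k$ is $\mathcal N(\hat x_k,\Sigma_k)$, and $\Sigma_k$ is deterministic.

Under any policy, the observations up to time $k$ carry the same information as
those of the system with zero input. Apply the Gram--Schmidt procedure to the
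centered zero-input observations in time order, and then to the centered
zero-input states. This gives independent standard Gaussian vectors
$\nu_0,\dots,\nu_{N+1}$, of which the last is never observed. After padding with
unused coordinates, all lie in the same space $\R^d$. There are matrices
$\Gamma_j$ and $L_{kj}$, independent of the policy, such that
\begin{equation}\label{innov}
\hat x_0=\E x_0+\Gamma_0\nu_0,\qquad
\hat x_{k+1}=A_k\hat x_k+B_ku_k+\Gamma_{k+1}\nu_{k+1},\qquad
e_k=\sum_{j=k+1}^{N+1}L_{kj}\nu_j .
\end{equation}
Thus the estimate depends on past innovations, and the error on future ones.
Every policy yields a \emph{causal input}, that is, a sequence in which
$u_k\in\U_k$ is a Borel function of $\nu_0,\dots,\nu_k$.

We write $\gamma$ for standard Gaussian measure in any dimension, and $\Phi$ and
$\phi$ for the standard normal distribution function and density.

\section{Reachability Control Problem}\label{rcp}

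\subsection{Cost Function}

The \emph{risk} of a policy, or of a causal input, is the complement of its
safety probability:
\begin{equation}\label{risk}
R(\pi)=1-\E^\pi\Big[\prod_{k=0}^N\mathbf 1_{K_k}(x_k,u_k)\Big].
\end{equation}
A policy is \emph{separated} if $u_k=\kappa_k(\hat x_k)$ for Borel maps
$\kappa_k:\R^n\to\U_k$. These are the policies that use only the time and the
ordinary posterior.

\begin{defn}(Problem Statement). Let $R^*$ be the infimum of $R$ over all
policies, and $\Rs$ its infimum over separated policies. For a given class of
systems, find the smallest $c$ such that $\Rs\le cR^*$ throughout the class.
\end{defn}

\subsection{Construction of a Separated Policy}\label{constr}

In this subsection the system is convex. Replacing $u_k$ by a fixed point of
$\U_k$ whenever $|u_k|$ exceeds a large threshold changes the risk of a causal
input by an arbitrarily small amount. We therefore fix a \emph{bounded} causal
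input with risk $R<1$, and set
\[
h=\log\frac1{1-R}.
\]

We first embed the innovations in continuous time. Let $W$ be a $d$-dimensional
Brownian motion on $[-1,N+1]$, started at zero, for a filtration $(\F_s)$
satisfying the usual conditions. Let $\mathcal H=L^2([-1,N+1];\R^d)$, with norm
$\|\cdot\|$. A \emph{drift} is a progressively measurable process $b$ with finite
energy $\En(b)=\E\|b\|^2$. Put
\[
\nu_j^b=W_j-W_{j-1}+\int_{j-1}^jb_s\,ds,\qquad
e_k^b=\sum_{j>k}L_{kj}\nu_j^b,\qquad
\Lambda_kb=\sum_{j>k}L_{kj}\int_{j-1}^jb_s\,ds .
\]
Then $e_k^{b+b'}=e_k^b+\Lambda_kb'$, and the operator
$\Lambda_k:\mathcal H\to\R^n$ satisfies $\Lambda_k\Lambda_k^*=\Sigma_k$.

We use two known facts, due to \citet{Follmer}; see
\citet[Proposition~1 and Theorem~2]{Lehec}. First, the law of $W+\int b\,ds$ has
relative entropy at most $\En(b)/2$ with respect to Wiener measure. Relative
entropy dominates the squared $L^2$ distance between square roots of densities,
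so the triangle inequality gives
\begin{equation}\label{transfer}
\Big(\int f\,d\gamma\Big)^{1/2}\le
\big(\E f(\nu_0^b,\dots,\nu_{N+1}^b)\big)^{1/2}+\big(\En(b)/2\big)^{1/2}
\end{equation}
for every Borel $f$ with values in $[0,1]$. Second, any law of finite relative
entropy $H$ is the law of $W+\int b\,ds$, on some filtered space, for a drift
with $\En(b)=2H$.

Apply the second fact to Wiener measure conditioned on the event that its unit
increments produce a safe trajectory under our input. The relative entropy is
$h$. Call the resulting drift $\alpha$, and let $\P$ and $\E$ refer to its
probability space. Let $z_k$ and $u_k$ be the estimate and input generated by
the innovations $\nu^\alpha$. They are $\F_k$-measurable and square integrable,
and
\begin{equation}\label{safe}
\En(\alpha)=2h,\qquad P_k:=(z_k+e_k^\alpha,\,u_k)\in K_k
\quad\text{for all $k$, almost surely.}
\end{equation}

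We now remove the memory from this trajectory. Write
$W^{>k}=(W_s-W_k)_{s\ge k}$. Starting from $\G_{-1}=\sigma(W)$, define for
$k=0,\dots,N$
\begin{equation}\label{proj}
z_k'=\E[z_k\mid\G_{k-1}],\qquad \G_k=\sigma(z_k',W^{>k}),\qquad
u_k'=\E[u_k\mid\G_k],
\end{equation}
and then set
\begin{equation}\label{proj2}
\alpha'=\sum_{k=-1}^N\mathbf 1_{(k,k+1]}\,\E[\alpha\mid\G_k],\qquad
a=\alpha-\alpha',\qquad a^k=\E[a\mid\G_k],\qquad
P_k'=(z_k'+e_k^{\alpha'},\,u_k').
\end{equation}
Conditional expectations of drifts are taken in $\mathcal H$.

\begin{lem}\label{lemproj}
We have $\G_{-1}\supseteq\G_0\supseteq\dots\supseteq\G_N$. The process $\alpha'$
is a drift, and $\En(a)+\En(\alpha')=2h$. There is a separated policy $\kappa$
whose trajectory, when \eqref{innov} is driven by $\nu^{\alpha'}$, is
$(x_k,u_k)=P_k'$. Each $P_k'$ is $\G_k$-measurable, and
\begin{equation}\label{key}
\E[P_k\mid\G_k]=P_k'+(\Lambda_ka^k,0).
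\end{equation}
\end{lem}

By convexity, the left side of \eqref{key} lies in $K_k$. Any violation by
$\kappa$ is therefore due to the reverse martingale $a^k$. The next two lemmas
show that such violations are rare. The first says that the safe trajectory
tolerates any perturbation of small energy in its estimation errors, at all
times together, even though the controller does not react to the perturbation.

\begin{lem}\label{lemslack}
Suppose that \eqref{safe} holds for a drift $\alpha$ and $\F_k$-measurable
$z_k,u_k$. If $\beta$ is a drift with $\E\langle\alpha,\beta\rangle=0$, then
\[
\P\big[P_k+(\Lambda_k\beta,0)\notin K_k\text{ for some }k\big]\le
220\,h+5\,\En(\beta).
\]
\end{lem}

The second supplies one family of drifts, of small total energy, that dominates
every $a^k$ in every direction that can be selected using $\G_k$.

\begin{lem}\label{lemenv}
There is a countable family of drifts $(b_i)$ with $\sum_i\En(b_i)\le2\En(a)$ and
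the following property. Let $0\le k\le N$, and let $g$ be a bounded,
$\G_k$-measurable, $\mathcal H$-valued random variable that vanishes on $[-1,k]$.
Put $S=(\sum_i\langle g,b_i\rangle^2)^{1/2}$. Then for all $t>0$, on the event
$\langle g,a^k\rangle\ne0$,
\[
\P\big[S\le t\,|\langle g,a^k\rangle|\ \big|\ \G_k\big]\le2t^2 .
\]
\end{lem}

\subsection{Comparison with the Optimal Policy}

A Gaussian combination $\beta$ of the $b_i$ turns a violation by $\kappa$, with
probability bounded below, into the event of Lemma~\ref{lemslack}. This gives
our main result. Using only Lemma~\ref{lemproj} gives a second result, with a
much smaller constant but with a margin.

\begin{thm}\label{main}
For every convex system in Definition~\ref{lgs},
\[
R^*\le\Rs\le3000\,R^* .
\]
\end{thm}

\begin{thm}\label{margin}
Consider a convex system with $R^*<1$. For $\varepsilon>0$ let
\[
K_k^\varepsilon=\{(x+\Sigma_k^{1/2}v,\,u):(x,u)\in K_k,\ |v|\le\varepsilon\}.
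\]
Then, with the infimum taken over separated policies,
\[
\inf_\kappa\P^\kappa\big[(x_k,u_k)\notin K_k^\varepsilon\text{ for some }k\big]
\le\Big(1+\frac2{\varepsilon^2}\Big)\log\frac1{1-R^*}.
\]
\end{thm}

In both theorems $u_k\in\U_k$ holds exactly. For comparison, a confidence
ellipsoid that contains all the errors $e_k$ with probability $1-R^*$ can
require a radius of order $\sqrt{n+\log((N+1)/R^*)}$ standard deviations.
Theorem~\ref{margin} permits any fixed radius.

\subsection{Relationship to Additive Cost Formulation}

The posterior is sufficient for the expected \emph{number} of violations, which
is an additive cost. That cost lies between $R(\pi)$ and $(N+1)R(\pi)$, so
minimizing it loses at most a factor $N+1$. Without convexity, no other use of
the posterior has a better guarantee.

\begin{thm}\label{general}
Every system in Definition~\ref{lgs} satisfies $\Rs\le(N+1)R^*$. Conversely, for
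every $N$, $\delta\in(0,1)$, and $\varepsilon>0$ there is a system with
\[
R^*\le\delta+\varepsilon,\qquad \Rs\ge1-(1-\delta)^{N+1}-\varepsilon .
\]
It can be chosen with a compact convex safe set and a finite input set, or with
a compact safe set and a compact convex input set. In either class the factor
$N+1$ is therefore the best possible.
\end{thm}

In particular, for long horizons the optimal policy may be safe with probability
close to one while every separated policy fails with probability close to one.

\section{Case Studies and Computational Issues}\label{cases}

We consider one class in which the separated policy is explicit, and one in which
separation fails.

\subsection{Regulation to a Symmetric Set}

Suppose that each constrained output can be assigned in one step, and must stay
in a symmetric set around a reference. An example is a temperature band for rooms
that each have their own unsaturated heating and cooling. Precisely, assume
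\begin{equation}\label{sym}
\U_k=\R^m,\qquad K_k=\{(x,u):H_k(x-c_k)\in Z_k\},\qquad
\operatorname{range}(H_{k+1}B_k)=\operatorname{range}(H_{k+1}),
\end{equation}
where $Z_k=-Z_k$ is closed and convex, and the last condition holds for $k<N$.
The minimum variance controller (see \citealp{Astrom}) centers the predicted
output:
\begin{equation}\label{mv}
u_k=-(H_{k+1}B_k)^{+}H_{k+1}(A_k\hat x_k-c_{k+1})\quad(k<N),\qquad u_N=0,
\end{equation}
where $+$ denotes the pseudoinverse.

\begin{thm}\label{two}
Under \eqref{sym}, the controller \eqref{mv} has risk at most $2R^*$. For every
$c<2$ there is a system satisfying \eqref{sym} with $\Rs>cR^*$.
\end{thm}

These systems are convex, so the best constant in Theorem~\ref{main} is at least
$2$.

\subsection{Switching Among Uncertain Devices}\label{devices}

Suppose that the controller must select one of finitely many devices at each
step. An observed environment determines which devices are usable, and each
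device has a hidden, permanent defect with probability $\delta$. It is safest to
keep using the same device. However, the posterior does not record which devices
have been used.

To realize this, let $\U=\{-1,1\}^m$ and $x_k=(\xi_k,\theta)\in\R^m\times\R^{\U}$,
with
\[
\xi_{k+1}=\tfrac12\xi_k+\tfrac{\sqrt3}2\,\tilde w_k,\qquad y_k=\xi_k .
\]
Here $\theta$ is constant in time, and $\xi_0,\theta,\tilde w_k$ are independent
standard Gaussian vectors. Fix $c=2^{-N-1}$ and $t$ with $\Phi(-t)=\delta$. Take
$r_m$ so large that $\max_k|x_k|\le r_m$ with probability at least $1-1/m$, and
let
\begin{equation}\label{dev}
Z_u=\{x=(\xi,\theta):\langle u,\xi\rangle\ge cm,\ \theta_u\le t,\ |x|\le r_m\},
\qquad K=\operatorname{conv}\bigcup_{u\in\U}Z_u\times\{u\}.
\end{equation}
Each $u\in\U$ is an extreme point of the cube, so $(x,u)\in K$ if and only if
$x\in Z_u$. For large $m$, this system proves the second part of
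Theorem~\ref{general}.

It can also be written as a hybrid system with constraints on the state alone.
Use modes $\{0\}\cup\U$, starting in mode $0$. From mode $0$, the input selects
the next mode and $\xi$ is held fixed. From any other mode, the system returns
to $0$ and $\xi$ is updated. Mode $0$ is always safe, and the safe set in mode
$u$ is $Z_u$. The same bounds then hold over the horizon $2N+1$ for policies that
use only the posterior. Thus Theorem~\ref{main} does not extend to hybrid systems
that are linear, Gaussian, and convex within each mode.

\subsection{Computational Challenges}

Up to a constant factor in risk, Theorem~\ref{main} replaces a search over
functions of an information state by a search over $N+1$ functions on $\R^n$.
Under a separated policy, $(x_k,\hat x_k)$ is a Markov chain on $\R^{2n}$, so its
risk can be evaluated by the fully observed recursion of \citet{Abate}.
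Conversely, a proof that $\Rs>3000\delta$ for a convex system shows that no
policy, however much memory it has, achieves risk $\delta$.

Two limitations remain. The construction \eqref{proj} starts from a good policy,
so it is not an algorithm for finding one, and we do not show that the best
separated policy can be computed efficiently. Also, the constant $3000$ has not
been optimized. It is informative only when $R^*<1/3000$, and improves on $N+1$
only for long horizons. Theorems~\ref{margin} and~\ref{two} are more useful at
moderate risk levels.

\section{Conclusion}\label{conc}

We have quantified the insufficiency of the posterior distribution for safety
problems with linear Gaussian dynamics. With convex safe sets and input sets,
discarding everything but the Kalman estimate costs at most a universal constant
factor in failure probability. With a finite input set or a nonconvex safe set,
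it can cost the full factor $N+1$. It remains to find the best constant in the
convex case, and a synthesis method that attains a comparable guarantee.

\section{Appendix}

\subsection{Proof of Lemma \ref{lemproj}}

\begin{proof}
Both $z_k'$ and $W^{>k}$ are $\G_{k-1}$-measurable, so $\G_k\subseteq\G_{k-1}$.
The tower property then gives $\E[z_k\mid\G_k]=z_k'$.

Suppose that $z_k'$ is a function of $W$ up to time $k$, with $z'_{-1}$ read as a
constant. Let $s\ge k$, and let $X$ be integrable and $\F_s$-measurable. The
increments of $W$ after $s$ are independent of $\F_s$, so
\begin{equation}\label{causal}
\E[X\mid\G_k]=\E\big[X\mid z_k',\,(W_r-W_k)_{k\le r\le s}\big].
\end{equation}
Taking $X=z_{k+1}$ shows by induction that the supposition holds for every $k$.
Taking $X=u_k$ and $s=k$ gives $u_k'=\kappa_k(z_k')$ for a Borel map $\kappa_k$.
Since $\U_k$ is closed and convex, we may choose $\kappa_k$ with values in
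$\U_k$ everywhere.

Equation \eqref{causal} also shows that, for any drift $b$, the process
$\mathbf 1_{(k,N+1]}\E[b\mid\G_k]$ has a version that is progressively measurable
for the filtration of $W$. In particular $\alpha'$ is a drift. On each unit
interval it is an orthogonal projection of $\alpha$, which gives
$\En(a)+\En(\alpha')=\En(\alpha)=2h$.

Conditioning the recursion for $z_{k+1}$ on $\G_k$ yields
\[
z_{k+1}'=A_kz_k'+B_k\kappa_k(z_k')+\Gamma_{k+1}\nu_{k+1}^{\alpha'},
\]
and likewise $z_0'$ is the initial estimate in \eqref{innov} with innovation
$\nu_0^{\alpha'}$. Hence $P_k'$ is the stated trajectory. For $j>k$ the vector
$\nu_j^{\alpha'}$ is measurable for $\G_{j-1}\subseteq\G_k$, so $P_k'$ is
$\G_k$-measurable. Finally, \eqref{key} follows from
$e_k^\alpha=e_k^{\alpha'}+\Lambda_ka$.
\end{proof}

\subsection{Proof of Lemma \ref{lemslack}}

We use the inequality of \citet{Ehrhard}: for convex sets $E,D$ of positive
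Gaussian measure, $\lambda\in(0,1)$, and $M=\lambda E+(1-\lambda)D$,
\[
\Phi^{-1}(\gamma(M))\ge\lambda\,\Phi^{-1}(\gamma(E))+(1-\lambda)\,\Phi^{-1}(\gamma(D)).
\]
It has the two consequences
\begin{align}
\gamma(M)&\ge\lambda\gamma(E)+(1-\lambda)\gamma(D)
&&\text{if }\gamma(E),\gamma(D)\ge\tfrac12,\label{ehr1}\\
\sqrt{\gamma(M^c)}&\le\lambda\sqrt{\gamma(E^c)}+(1-\lambda)\sqrt{\gamma(D^c)}
&&\text{if }\gamma(E^c),\gamma(D^c)\le\tfrac14.\label{ehr2}
\end{align}
The first holds because $\Phi$ is concave on $[0,\infty)$. The second holds
because $\sqrt\Phi$ is convex on $(-\infty,-t_0]$, where $\Phi(-t_0)=1/4$. Indeed,
convexity at $-t$ amounts to $2t\Phi(-t)\ge\phi(t)$. The ratio
$t\Phi(-t)/\phi(t)=\int_0^\infty e^{-v-v^2/(2t^2)}dv$ increases with $t$, and
$t_0>2/3$ gives $2t_0\Phi(-t_0)>1/3>\phi(2/3)>\phi(t_0)$.

The proof compares a random convex set with a running intersection of such sets.
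It is modeled on the way the martingales of \citet{AY} compare a process with its
running maximum.

\begin{proof}
\emph{Step 1: three random convex sets.} For $-1\le k\le N+1$, let $\Omega_k$ be
the space of future innovations $\omega=(\omega_{k+1},\dots,\omega_{N+1})$. The
space $\Omega_{N+1}$ is a single point. For $Q\subseteq\Omega_{k-1}$ and
$\nu\in\R^d$, write $Q|\nu=\{\omega\in\Omega_k:(\nu,\omega)\in Q\}$.

We define sets $D_k,E_k,M_k\subseteq\Omega_k$, associated with the drifts
\[
b^D=\alpha,\qquad b^E=\alpha+\beta,\qquad
b^M=\tfrac18b^E+\tfrac78b^D=\alpha+\tfrac18\beta .
\]
All three sets equal $\Omega_{-1}$ at $k=-1$. For $Q\in\{D,E,M\}$ and
$0\le k\le N+1$, let $Q_k^-=Q_{k-1}|\nu_k^{b^Q}$. For $0\le k\le N$, let
\begin{align*}
D_k&=D_k^-\cap\Big\{\omega:\Big(z_k+\sum_{j>k}L_{kj}\omega_j,\,u_k\Big)\in K_k\Big\},\\
E_k&=E_k^-\cap D_k,\qquad M_k=\tfrac18E_k+\tfrac78D_k .
\end{align*}
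These sets are convex. Each is a section of a fixed $\sigma$-compact set at a
finite dimensional $\F_k$-measurable parameter, so the quantities below are
measurable.

For $s\in[k,k+1)$, put $X_s^Q=W_s-W_k+\int_k^sb_r^Q\,dr$ and
\[
p_s^Q=1-\gamma\big\{\omega\in\Omega_k:
(X_s^Q+\sqrt{k+1-s}\;\omega_{k+1},\,\omega_{k+2},\dots,\omega_{N+1})\in Q_k\big\}.
\]
This is a smooth solution of the backward heat equation evaluated at
$(s,X_s^Q)$. Hence between integer times
\begin{equation}\label{ito}
dp_s^Q=\sigma_s^Q\cdot(dW_s+b_s^Q\,ds)
\end{equation}
for an adapted process $\sigma^Q$. At integer times $p_k^Q=1-\gamma(Q_k)$, and
almost surely $p_{k-}^Q=1-\gamma(Q_k^-)$. The latter identity holds along a
Brownian path by martingale convergence. It holds along the drifted path because,
given $\F_{k-1}$, the law of that path is absolutely continuous with respect to
Wiener measure.

Define $p^Q_{N+1}$ as the left limit. By \eqref{safe}, $p_{N+1}^D=0$. Let
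$\mathcal B$ be the event in the lemma. On $\mathcal B$ there is a $k$ for which
$(\nu_j^{\alpha+\beta})_{j>k}\notin E_k$, and therefore $p_{N+1}^E=1$.

\emph{Step 2: two geometric inequalities.} Since
$X^M=\frac18X^E+\frac78X^D$, the three sets in the definition of $p_s^Q$ are
related by the same Minkowski combination. Thus \eqref{ehr2} gives
\begin{equation}\label{small}
p_s^M\le\Big(\tfrac18\sqrt{p_s^E}+\tfrac78\sqrt{p_s^D}\Big)^2
\le\min\Big\{\tfrac14,\ \tfrac1{32}p_s^E+\tfrac{49}{32}p_s^D\Big\}
\qquad\text{if }p_s^E,p_s^D\le\tfrac14 .
\end{equation}

Write $\Delta p_k^Q=p_k^Q-p_{k-}^Q$. The jumps of $p^D$ and $p^E$ are
nonnegative, and $p_k^E\le p_{k-}^E+p_k^D$. We claim that
\begin{equation}\label{jump}
\Delta p_k^M\ge\tfrac18\,\Delta p_k^E\qquad\text{if }p_k^E\le\tfrac12 .
\end{equation}
Taking sections gives $M_k^-\supseteq\frac18E_k^-+\frac78D_k^-$. Hence $M_k^-$
contains both $M_k$ and $J=\frac18E_k^-+\frac78E_k$. By convexity
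$J\subseteq E_k^-$ and $M_k\subseteq D_k$, so $J\cap M_k\subseteq E_k$. Using
\eqref{ehr1},
\[
\gamma(M_k^-)-\gamma(M_k)\ge\gamma(J\setminus M_k)\ge\gamma(J)-\gamma(E_k)
\ge\tfrac18\big(\gamma(E_k^-)-\gamma(E_k)\big),
\]
which is \eqref{jump}.

\emph{Step 3: stopping.} Let $\tau$ be the first time at which $p_s^E\ge1/5$ or
$p_s^D\ge1/20$, with $\tau=N+1$ if there is no such time. If $p_\tau^D\le1/20$,
set $\bar p^Q=p_\tau^Q$, and let $I$ be the set of integers
$0\le k\le\min\{\tau,N\}$. If $p_\tau^D>1/20$, which can happen only by a jump,
set $\bar p^Q=p_{\tau-}^Q$, and let $I$ be the set of integers $0\le k<\tau$.

In both cases $\bar p^D\le1/20$, $\bar p^E\le1/4$, and $p_k^E\le1/4$ for all
$k\in I$. So \eqref{small} applies to the barred values, and \eqref{jump} applies
to every $k\in I$. On $\mathcal B$ one of the thresholds is reached, so
$\bar p^E\ge1/5$ or $p_\tau^D\ge1/20$. Therefore
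\begin{equation}\label{markov}
\P[\mathcal B]\le5\,\E\bar p^E+20\,\E p_\tau^D .
\end{equation}

\emph{Step 4: energy estimates.} If $f''=(f')^2$, then by \eqref{ito} and It\^o's
formula the finite variation part of $f(p^Q)$ between integer times has rate
\[
f'\sigma^Q\cdot b^Q+\tfrac12|f'\sigma^Q|^2\ge-\tfrac12|b^Q|^2 .
\]
Consequently
\begin{equation}\label{sub}
f(p_s^Q)-\sum_{0\le k\le s}\big(f(p_k^Q)-f(p_{k-}^Q)\big)
+\tfrac12\int_{-1}^s|b_r^Q|^2\,dr
\end{equation}
is a continuous local submartingale. In each use below, $f(p^Q)$ is bounded on
the time interval concerned. Then \eqref{sub} is dominated by an integrable
variable, and optional stopping applies. Its value at $\tau$ is the same whether
or not the jump at $\tau$ is included in both of the first two terms.

First take $Q=D$ and $f(p)=-\log(1+\iota-p)$ with $\iota>0$, and compare the times
$\tau$ and $N+1$. The jumps are nonnegative and $p_{N+1}^D=0$, so
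$\E f(p_\tau^D)-f(0)\le h$. Since $f(p)-f(0)\ge p/(1+\iota)$, letting
$\iota\to0$ gives
\begin{equation}\label{estD}
\E\bar p^D\le\E p_\tau^D\le h .
\end{equation}

Next compare the times $-1$ and $\tau$, using $f(p)=-\log(1+p)$ for $Q=E$ and
$f(p)=-\log(1-p)$ for $Q=M$. The derivative of $\log(1+p)$ is at most one, and
that of $-\log(1-p)$ is at least one. Hence
\begin{align*}
\E\log(1+\bar p^E)&\le\E\sum_{k\in I}\Delta p_k^E+h+\tfrac12\En(\beta),\\
\E\sum_{k\in I}\Delta p_k^M&\le\E\big[-\log(1-\bar p^M)\big]+h+\tfrac1{128}\En(\beta),
\end{align*}
where we used $\E\langle\alpha,\beta\rangle=0$ to expand the energies. On
$[0,1/4]$ we have $\log(1+p)\ge\frac78p$ and $-\log(1-p)\le\frac76p$. Divide the
first inequality by $8$, and apply \eqref{jump}, the second inequality,
\eqref{small}, and \eqref{estD}. This gives
\[
\tfrac7{64}\,\E\bar p^E\le
\tfrac76\Big(\tfrac1{32}\E\bar p^E+\tfrac{49}{32}h\Big)+\tfrac98h+\tfrac9{128}\En(\beta).
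\]
Thus $\E\bar p^E\le\frac{559}{14}h+\frac{27}{28}\En(\beta)\le40h+\En(\beta)$.
Substituting this and \eqref{estD} into \eqref{markov} proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lemenv}}

The resampling below is the one used for decoupled tangent sequences (see
\citealp{PG}), and the stopping argument is that of \citet{Lenglart}.

\begin{proof}
For $0\le j\le N$, let $\Delta_j=\mathbf 1_{(j,N+1]}(a^{j-1}-a^j)$. Then
$\E[\Delta_j\mid\G_j]=0$. Orthogonality of martingale increments gives
\[
\sum_j\E\|\Delta_j\|^2\le\E\|a^{-1}\|^2\le\En(a).
\]
Here $a^{-1}=\E[a\mid\G_{-1}]$, as in \eqref{proj2}. By \eqref{causal}, $a^{-1}$
and all the $\Delta_j$ are drifts for the filtration of $W$. Writing $W^{\le j}$
for the path up to time $j$, we thus have $\Delta_j=\Psi_j(W^{\le j},W^{>j})$ for
a Borel map $\Psi_j$ that vanishes before time $j$ and is nonanticipating in its
second argument.

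Choose a Borel map $\chi_j$ such that, for $v$ uniform on $[0,1]$, the path
$\chi_j(z,v)$ has the conditional law of $W^{\le j}$ given $z_j'=z$. This is also
the conditional law given $\G_j$, because $z_j'$ is a function of $W^{\le j}$ and
$W^{>j}$ is independent of $W^{\le j}$. For an orthonormal basis $(\varphi_l)$ of
$L^2[0,1]$, define
\[
b_{j,l}=\int_0^1\Psi_j\big(\chi_j(z_j',v),W^{>j}\big)\,\varphi_l(v)\,dv .
\]
Each $b_{j,l}$ is a drift, since it vanishes before time $j$ and $z_j'$ is
$\F_j$-measurable. By Parseval's identity, for every bounded $\G_j$-measurable
$g$,
\[
\sum_l\|b_{j,l}\|^2=\E\big[\|\Delta_j\|^2\mid\G_j\big],\qquad
\sum_l\langle g,b_{j,l}\rangle^2=\E\big[\langle g,\Delta_j\rangle^2\mid\G_j\big].
\]
Let $(b_i)$ consist of $a^{-1}$ and all the $b_{j,l}$. Its total energy is at
most $2\En(a)$.

Now fix $k$ and $g$ as in the lemma. For $0\le j\le k$, the variable $g$ is
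$\G_j$-measurable, and its support gives
$\langle g,\Delta_j\rangle=\langle g,a^{j-1}-a^j\rangle$. Put
\[
\mu=\langle g,a^k\rangle,\qquad X=\langle g,a^{-1}\rangle,\qquad
V_j=\E\big[\langle g,\Delta_j\rangle^2\mid\G_j\big].
\]
Then $X-\mu=\sum_{j=0}^k\langle g,\Delta_j\rangle$ and
$S^2\ge X^2+\sum_{j=0}^kV_j$.

Let $I_j$ be the indicator of $V_j+\dots+V_k\le t^2\mu^2$. It is
$\G_j$-measurable, and $\sum_jI_jV_j\le t^2\mu^2$. Hence
\[
Z=\Big(\sum_{j=0}^kI_j\langle g,\Delta_j\rangle\Big)^2+t^2\mu^2-\sum_{j=0}^kI_jV_j
\]
is nonnegative, and orthogonality gives $\E[Z\mid\G_k]=t^2\mu^2$. If
$S\le t|\mu|$, then every $I_j$ equals one and
$Z\ge(X-\mu)^2+X^2\ge\mu^2/2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Use the construction of Section~\ref{constr}. Adjoin independent standard normal
variables $\zeta_i$, independent of $\F_{N+1}$, and set
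\[
\beta=\sqrt8\,\sum_i\zeta_ib_i
\]
with $(b_i)$ from Lemma~\ref{lemenv}. For the filtration enlarged by all the
$\zeta_i$ at the initial time, $W$ is still a Brownian motion and $\beta$ is a
drift. Moreover $\E\langle\alpha,\beta\rangle=0$ and
$\En(\beta)\le16\En(a)\le32h$. The event $\mathcal B$ of Lemma~\ref{lemslack}
therefore satisfies
\begin{equation}\label{PB}
\P[\mathcal B]\le380\,h .
\end{equation}

Partition the failures of the separated trajectory by the time of the
\emph{last} violation:
\[
F_k=\{P_k'\notin K_k,\ P_j'\in K_j\text{ for all }j>k\}.
\]
By Lemma~\ref{lemproj}, $F_k\in\G_k$. Fix $k$ and work on $F_k$. Let $\bar P$ be
the point of $K_k$ nearest to $P_k'$, and let
$\ell=(\ell^x,\ell^u)=(P_k'-\bar P)/|P_k'-\bar P|$. Then
$\langle\ell,P-\bar P\rangle\le0$ for all $P\in K_k$. Define
\[
g=\Lambda_k^*\ell^x,\qquad Y=\langle\ell,\bar P-P_k\rangle,\qquad
\eta=-\langle g,a^k\rangle,
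\]
and set $g=0$ outside $F_k$. The variable $g$ satisfies the hypotheses of
Lemma~\ref{lemenv}. By \eqref{safe} we have $Y\ge0$, and by \eqref{key}
\begin{equation}\label{EY}
0\le\E[Y\mid\G_k]=\eta-|P_k'-\bar P|<\eta .
\end{equation}

If $\langle g,\beta\rangle>Y$, then
$\langle\ell,P_k+(\Lambda_k\beta,0)-\bar P\rangle>0$, so $\mathcal B$ occurs.
Given the original $\sigma$-field $\F_{N+1}$, the variable
$\langle g,\beta\rangle$ is centered normal with variance $8S^2$. Put
$q=\min\{1,\sqrt2\,S/\eta\}$. Since $\Phi(-r)\ge\frac12-r/\sqrt{2\pi}$ for
$r\ge0$, and $\sqrt{8\pi}>5$, we have for $S>0$
\[
\P[\mathcal B\mid\F_{N+1}]\ge q\,\Phi\Big(-\frac Y{\sqrt8\,S}\Big)
\ge\frac q2-\frac Y{\sqrt{8\pi}\,\eta}\ge\frac q2-\frac Y{5\eta}.
\]
The resulting bound also holds for $S=0$, since then $q=0$.

Lemma~\ref{lemenv} gives $\P[q\le t\mid\G_k]\le t^2$ for $0<t<1$, and hence
$\E[q\mid\G_k]\ge2/3$. Together with \eqref{EY}, this shows that
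$\P[\mathcal B\mid\G_k]\ge\frac13-\frac15=\frac2{15}$ on $F_k$. The events $F_k$
are disjoint, so \eqref{PB} gives
\[
\P[P_k'\notin K_k\text{ for some }k]\le\tfrac{15}2\,\P[\mathcal B]\le2850\,h .
\]

This is the failure probability of $\kappa$ under the innovations
$\nu^{\alpha'}$. Apply \eqref{transfer} with $b=\alpha'$ and with $f$ the failure
indicator of $\kappa$. Since $\En(\alpha')\le2h$,
\[
R(\kappa)\le(\sqrt{2850}+1)^2h\le2960\log\frac1{1-R}.
\]
If $R^*\ge1/3000$ the theorem is immediate. Otherwise, bounded causal inputs
achieve risk below any number larger than $R^*$, and so
$\Rs\le2960\,R^*/(1-R^*)\le3000\,R^*$.
\end{proof}

\subsection{Proof of Theorem \ref{margin}}

\begin{proof}
By \eqref{safe}, \eqref{key}, and convexity, $P_k'+(\Lambda_ka^k,0)\in K_k$. Since
$\Lambda_k\Lambda_k^*=\Sigma_k$, we can write $\Lambda_ka^k=\Sigma_k^{1/2}v$ with
$|v|\le\|a^k\|$. Doob's maximal inequality for the reverse martingale $(a^k)$
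gives
\[
\P[P_k'\notin K_k^\varepsilon\text{ for some }k]\le
\P\big[\max_k\|a^k\|>\varepsilon\big]\le\En(a)/\varepsilon^2 .
\]
By \eqref{transfer} and the Cauchy--Schwarz inequality, the probability that
$\kappa$ violates some $K_k^\varepsilon$ under the true innovations is at most
\[
\Big(\frac{\sqrt{\En(a)}}\varepsilon+\sqrt{\frac{\En(\alpha')}2}\Big)^2
\le\Big(\frac1{\varepsilon^2}+\frac12\Big)\big(\En(a)+\En(\alpha')\big)
=\Big(1+\frac2{\varepsilon^2}\Big)h .
\]
Take the infimum over bounded causal inputs.
\end{proof}

\subsection{Proof of Theorem \ref{general}}

\begin{proof}
Let $J(\pi)$ be the expected number of violations. The error $e_k$ is independent
of $(\hat x_k,u_k)$, so
\[
J(\pi)=\E^\pi\sum_{k=0}^Nf_k(\hat x_k,u_k),\qquad
f_k(z,u)=\P[(z+e_k,u)\notin K_k].
\]
This is a finite horizon Markov decision problem for $\hat x_k$ with bounded
Borel costs. For a fixed initial distribution, its infimum is approached by
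nonrandomized Markov policies \citep[Ch.~8]{BS}, which may be taken Borel after
modification on null sets. Since $R\le J\le(N+1)R$, we obtain
$\Rs\le(N+1)R^*$.

For the converse, take the system of Section~\ref{devices} and let $m\to\infty$.
Under the policy $u_k=\operatorname{sign}(\xi_0)$, the law of large numbers gives
$\langle u_k,\xi_k\rangle/m\to2^{-k}\sqrt{2/\pi}>c$ in probability for every $k$.
Only one coordinate of $\theta$ is tested, so $R^*\le\delta+o(1)$.

Since $\hat x_k=(\xi_k,0)$, a separated policy has the form
$u_k=\kappa_k(\xi_k)$. Let
\[
G_{k,u}=\{\xi:\kappa_k(\xi)=u,\ \langle u,\xi\rangle\ge cm\}.
\]
For fixed $k$ these sets are disjoint, and $\gamma(G_{k,u})\le e^{-c^2m/2}$.
Gaussian hypercontractivity \citep{Nelson} implies that standard Gaussian vectors
$\xi,\xi'$ that are jointly Gaussian with cross-covariance $\varrho I$,
$0\le\varrho\le1$, satisfy
\[
\P[\xi\in G,\ \xi'\in G']\le\big(\gamma(G)\gamma(G')\big)^{1/(1+\varrho)} .
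\]
For $j<k$ the pair $\xi_j,\xi_k$ has $\varrho\le1/2$. By the Cauchy--Schwarz
inequality,
\[
\sum_u\P[\xi_j\in G_{j,u},\ \xi_k\in G_{k,u}]
\le\sum_u\big(\gamma(G_{j,u})\gamma(G_{k,u})\big)^{2/3}\le e^{-c^2m/6}.
\]
Thus the probability of remaining safe while using some input twice is at most
$(N+1)^2e^{-c^2m/6}$. The inputs are independent of $\theta$, so the probability
of remaining safe with $N+1$ distinct inputs is at most $(1-\delta)^{N+1}$. Both
bounds are uniform in $\kappa$, which gives $\Rs\ge1-(1-\delta)^{N+1}-o(1)$.

The same argument applies with the convex input set $[-1,1]^m$ if the convex hull
is omitted in \eqref{dev}, since any input other than a vertex then fails.
Finally, $(1-(1-\delta)^{N+1})/\delta\to N+1$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{two}}

The upper bound adapts the reflection argument in L\'evy's maximal inequality,
run backward in time.

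\begin{proof}
Fix any policy $\pi$. For $k\ge1$, equation \eqref{innov} gives
$H_k(x_k-c_k)=\psi_k+d_k$, where
\[
\psi_k=H_k(\Gamma_k\nu_k+e_k),\qquad
d_k=H_k(A_{k-1}\hat x_{k-1}+B_{k-1}u_{k-1}-c_k).
\]
The vector $\psi_k$ is linear in $\nu_k,\dots,\nu_{N+1}$ and does not depend on
the policy. The vector $d_k$ is a function of $\nu_0,\dots,\nu_{k-1}$, and it
vanishes under \eqref{mv}.

Let $F_k$ be the event that the last violation under \eqref{mv} occurs at time
$k$. On $F_0$ every policy fails. For $k\ge1$,
\[
F_k=\{\psi_k\notin Z_k,\ \psi_j\in Z_j\text{ for all }j>k\}.
\]
Changing the signs of $\nu_k,\dots,\nu_{N+1}$ preserves the probability measure,
the event $F_k$, and $d_k$, and it changes the sign of $\psi_k$. If both
$d_k+\psi_k$ and $d_k-\psi_k$ were in $Z_k$, then symmetry and convexity would
give $\psi_k\in Z_k$. So $\pi$ fails on at least half of $F_k$. Summing over $k$
shows that the risk of \eqref{mv} is at most $2R(\pi)$.

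For the lower bound, let $N=2l$, and let the state be $(\xi^1,\dots,\xi^l,r)$.
Initially $r=0$, and the $\xi^i$ are independent $\mathcal N(0,1/l)$ variables.
At time $2i-2$, for $1\le i\le l$, the controller observes $\xi^i$. The next
transition ignores the input and sets both $\xi^i$ and $r$ to zero. At odd times
nothing is observed, and the next transition sets $r$ equal to the scalar input.
The constraint is $|\xi^1+\dots+\xi^l+r|\le t$ at even times, and there is no
constraint at odd times ($H_k=0$). This system satisfies \eqref{sym}.

In terms of the initial values, put $S_i=\sum_{j>i}\xi^j$. The constraints read
$|S_0|\le t$ and $|S_i+u_{2i-1}|\le t$ for $1\le i\le l$. The policy
$u_{2i-1}=\xi^1+\dots+\xi^i$ makes them all equal to the first, so
$R^*\le2\Phi(-t)$.

At odd times the Kalman estimate is zero, so a separated policy applies
deterministic inputs $u_{2i-1}$. By the inequality of \citet{Anderson},
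translating a centered Gaussian vector cannot increase its probability of lying
in a symmetric convex set. Hence $\Rs\ge\P[\max_i|S_i|>t]$. As $l\to\infty$, this
tends to the probability that a standard Brownian motion leaves $[-t,t]$ by time
one. By the reflection principle, that probability is $(4+o(1))\Phi(-t)$ as
$t\to\infty$. The ratio $\Rs/R^*$ can therefore exceed any $c<2$.
\end{proof}

\end{document}
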